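# On the Momentum Threshold of Muon: Least-Squares Layers Make It Independent of Width and Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a Frobenius-norm growth condition on the gradient noise, existing guarantees for exact-polar Muon require a momentum $\beta$ that tends to one as the weight matrix widens. We remove this requirement for least-squares layers, that is, objectives $\frac12\operatorname{tr}((X-X^\star)C(X-X^\star)^\top)$ with an arbitrary covariance $C\succeq0$, split into arbitrary smooth components. Suppose that the gradient variance is at most $\rho$ times the squared gradient norm, and put $\nu=(1-\beta)/(1+\beta)$. With i.i.d. sampling and square-root stepsize decay, the gradient tends to zero almost surely whenever $\nu\rho<1/16$. This holds for every width, every covariance and every number of components. It is optimal up to a universal constant, since Muon can diverge when $\nu\rho>12$. We also obtain a width-free threshold for arbitrary epochwise permutations and a width-free Frobenius residual under additive noise. The proof uses a new Lyapunov function, the integral of the cubed Schatten-3 norm of the gradient along gradient flow.

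The layer structure cannot be dropped. Over strongly convex objectives of condition number $\kappa$ in all dimensions, we locate the i.i.d. phase boundary at $\nu\rho=\max\{8\kappa/(1+\kappa)^2-1,\,0\}$, exactly for $\beta=0$ and within a factor of 12 for every $\beta$. Orthogonalization also matters: for any fixed momentum and any $\rho>0$, Signum diverges on some least-squares layer. The divergent examples have quadratic objectives, smooth nonconvex components and specially chosen initializations.

## 1 Introduction

Muon averages stochastic gradients and then orthogonalizes the average (Jordan et al., 2024). The same default momentum, $\beta=0.95$, is commonly applied to layers of very different sizes. Theory has so far suggested that wider layers need more momentum.

Anonymous (2027) showed that a fixed momentum can decide between convergence and divergence to infinity on a single finite sum. For matrices whose smaller side is $r$, their convergence thresholds require $1-\beta=O(1/r)$ under i.i.d. sampling and $1-\beta=O(1/\sqrt r)$ under permutations. The permutation threshold of Huang et al. (2026) also contains $\sqrt r$. In both analyses the factor arises from proving that the objective decreases. This needs a small momentum error in the nuclear norm, whereas the noise is controlled in the Frobenius norm. Our question is whether the factor reflects the algorithm or the analysis.

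> *At a given relative noise level, on which problems does one fixed momentum make Muon converge at every width?*

Our main result answers this for the least-squares loss of a linear layer. Let $\rho$ bound the relative gradient variance. Under i.i.d. sampling, the critical value of $1-\beta$ for this class is of order $\min\{1,1/\rho\}$, with universal constants. The width, the input covariance and the number of components do not enter. The covariance may be arbitrarily ill-conditioned or singular, and no symmetry of the noise is assumed.

We then treat strongly convex objectives without this structure. Here a width-free threshold exists only for condition numbers $\kappa<3+2\sqrt2$, and we determine it within a factor of 12 for all $\kappa$ and $\rho$. The lower bound is a cascade in which groups of fast diagonal entries amplify the noise and pass it to slower groups. The same cascade makes Signum diverge on least-squares layers on which Muon converges for every momentum. Appendix A discusses related work.

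## 2 Preliminaries

### 2.1 Mathematical notation

Matrices lie in $\mathbb R^{p\times q}$, and $r=\min\{p,q\}$. The unmarked norm $\|\cdot\|$ and inner product are the Frobenius ones. The nuclear, Schatten-3 and operator norms are $\|\cdot\|_{\rm nuc}$, $\|\cdot\|_3$ and $\|\cdot\|_{\rm op}$. We write $|Y|=(Y^\top Y)^{1/2}$ and $\Psi(Y)=\frac13\|Y\|_3^3$.

For a compact SVD $M=U\Sigma V^\top$, put $\operatorname{Polar}(M)=UV^\top$, with $\operatorname{Polar}(0)=0$. Then $P=\operatorname{Polar}(M)$ satisfies $\|P\|_{\rm op}\le1$, $M=P|M|$ and $M^\top P=|M|$.

### 2.2 Background settings

**Algorithm.** To minimize $f=\frac1n\sum_{i=1}^nf_i$, Muon starts from a deterministic $X_0$ and $M_{-1}=0$ and iterates
$$M_t=\beta M_{t-1}+(1-\beta)\nabla f_{i_t}(X_t),\qquad X_{t+1}=X_t-\eta_t\operatorname{Polar}(M_t).$$
Signum replaces the polar factor by the entrywise sign. The momentum $\beta\in[0,1)$ is fixed. Stepsizes are deterministic, positive and nonincreasing. We write $G_t=\nabla f(X_t)$ and $\Gamma_T=\sum_{t<T}\eta_t$. The *square-root schedule* is $\eta_t=\eta_0/\sqrt{t+1}$.

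**Sampling.** The indices are either i.i.d. uniform, or follow an arbitrary permutation in each epoch of $n$ steps. The noise factor of the scheme is
$$\nu=\frac{1-\beta}{1+\beta}\quad\text{(i.i.d.)},\qquad \nu=n^2(1-\beta)^2\quad\text{(permutations)}.$$

### 2.3 Assumptions on the objective function

**Assumption 2.1 (Smoothness).** *For all $i,X,Y$, we have $\|\nabla f_i(X)-\nabla f_i(Y)\|_{\rm nuc}\le L\|X-Y\|_{\rm op}$.*

**Assumption 2.2 (Affine growth).** *For all $X$,*
$$\frac1n\sum_{i=1}^n\|\nabla f_i(X)-\nabla f(X)\|^2\le\rho\|\nabla f(X)\|^2+\sigma^2.$$

These are the assumptions of Anonymous (2027), with $D_1=n(1+\rho)$ and $D_0=n\sigma^2$. The case $\sigma=0$ is strong growth.

**Definition 2.3 (Least-squares layer).** *The objective is a least-squares layer if, for some $X^\star$ and some symmetric $C\succeq0$,*
$$f(X)=f^\star+\tfrac12\operatorname{tr}\big((X-X^\star)C(X-X^\star)^\top\big).$$

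The mean of $\frac12\|Xx-y\|^2$ over any finite dataset has this form, with $C$ the second moment of the inputs. The definition restricts only the average $f$. The components may come from minibatching, unbiased masking or reweighting, and they need not be quadratic or convex.

We say that $f$ has *condition number at most $\kappa$* if, for some $\mu>0$, it is $\mu$-strongly convex and $\kappa\mu$-smooth in the Frobenius norm.

## 3 Main Results and Discussion

### 3.1 Width-free convergence results

**Theorem 3.1 (Least-squares layers).** *Let $f$ be a least-squares layer satisfying Assumptions 2.1 and 2.2, and suppose that $\nu\rho<1/16$. For every $T\ge1$,*
$$\Big(\frac1{\Gamma_T}\sum_{t<T}\eta_t\,\mathbb E\|G_t\|^2\Big)^{1/2}\le\frac{4\sigma\sqrt\nu+B_T/\sqrt{\Gamma_T}}{1-4\sqrt{\nu\rho}},\tag{1}$$
*where $\Delta=f(X_0)-f^\star$ and*
$$B_T=\sqrt{2\|G_0\|\Delta}+4\|M_{-1}-G_0\|\sqrt{\frac{\eta_0}{1-\beta}}+\frac{5L}{1-\beta}\Big(\sum_{t<T}\eta_t^3\Big)^{1/2}.$$
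*If $\sigma=0$ and the square-root schedule is used, then $G_t\to0$ almost surely and $\min_{t<T}\mathbb E\|G_t\|=O(T^{-1/2})$. Under permutations, these statements hold on every path, without expectations.*

Section 4 proves the key inequality, and Appendix C completes the proof.

**Remark.**

1. Neither the threshold nor (1) contains a dimension or a condition number. The constant in the final $O(T^{-1/2})$ rate may depend on the smallest positive eigenvalue of $C$.
2. Under i.i.d. sampling, Anonymous (2027) require $\nu\,rn(1+\rho)$ to be below a constant. Under permutations, Huang et al. (2026) require $2n(1-\beta)\sqrt{r\rho}<1$, whereas we require $4n(1-\beta)\sqrt\rho<1$. Their theorems cover general smooth objectives and bound the nuclear norm.

For objectives without layer structure, define
$$\gamma(\kappa)=\frac{8\kappa}{(1+\kappa)^2}-1,\qquad\kappa\ge1.$$
This function decreases from $\gamma(1)=1$ and vanishes at $\kappa=3+2\sqrt2$.

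**Theorem 3.2 (Strongly convex objectives).** *Let $f$ have condition number at most $\kappa$ and satisfy Assumptions 2.1 and 2.2 with $\sigma=0$. Use i.i.d. sampling and the square-root schedule. If $\nu\rho<\gamma(\kappa)$, then $X_t$ converges to the minimizer almost surely.*

The proof is in Appendix D.

### 3.2 Divergence results

**Theorem 3.3 (Matching divergence).** *Let $\kappa\ge1$, $\bar\beta\in[0,1)$ and $\rho>0$. Suppose that*
$$\frac{1-\bar\beta}{1+\bar\beta}\,\rho>12\,\gamma(\kappa),\qquad\text{or that}\qquad\bar\beta=0\ \text{ and }\ \rho>\gamma(\kappa).$$
*Then there are $n$, $r$ and a finite sum on $\mathbb R^{r\times r}$ with the following properties.*

1. *The objective $f$ is a quadratic of condition number at most $\kappa$. Assumption 2.1 holds for some $L$, and Assumption 2.2 holds with this $\rho$ and $\sigma=0$.*
2. *For every stepsize sequence with $\Gamma_T\to\infty$ and every $\varepsilon\in(0,1)$, there is a diagonal $X_0$ from which*
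$$\|X_t\|\to\infty,\qquad f(X_t)\to\infty,\qquad\|\nabla f(X_t)\|\to\infty$$
*simultaneously for all $\beta\in[0,\bar\beta]$. This holds on every permutation path, and with probability at least $1-\varepsilon$ under i.i.d. sampling.*

Section 5 describes the mechanism, and Appendix E gives the proof. For $\kappa=1$ the objective is $\frac12\|X\|^2$, which is a least-squares layer. For $\kappa\ge3+2\sqrt2$, the hypothesis holds for every $\bar\beta<1$ and every $\rho>0$.

### 3.3 Discussion of the momentum thresholds

Fix $\rho>0$, $\sigma=0$, i.i.d. sampling and the square-root schedule. For a class of objectives, let $\beta_c$ be the smallest number in $[0,1]$ such that every $\beta\in(\beta_c,1)$ gives $G_t\to0$ almost surely. We require this for all dimensions, all decompositions satisfying Assumptions 2.1 and 2.2, and all initializations. Put $\nu_c=(1-\beta_c)/(1+\beta_c)$ and $\gamma_+=\max\{\gamma(\kappa),0\}$. The three theorems give the following bounds directly.

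**Corollary 3.4 (Critical momentum).**

| Class of objectives | Lower bound on $\nu_c$ | Upper bound on $\nu_c$ |
|---|---|---|
| All least-squares layers | $\min\{1,\,1/(16\rho)\}$ | $12/\rho$ |
| Condition number at most $\kappa$ | $\min\{1,\,\gamma_+/\rho\}$ | $12\gamma_+/\rho$ |

Thus ill-conditioning that comes from the inputs of a layer changes $\nu_c$ by at most a universal factor. An unstructured Hessian of condition number 6 can already defeat any prescribed momentum.

**Corollary 3.5 (Separation from Signum).** *Let $\bar\beta<1$, $\rho>0$ and $\varepsilon\in(0,1)$, and use i.i.d. sampling with the square-root schedule. There is a square least-squares layer of condition number at most $3+2\sqrt2$, satisfying Assumptions 2.1 and 2.2 with $\sigma=0$, on which Signum diverges from a suitable initialization for all $\beta\le\bar\beta$ with probability at least $1-\varepsilon$. If $\rho<1/16$, Muon converges almost surely on the same finite sum, for every $\beta\in[0,1)$ and every initialization.*

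The proof is in Appendix E.5.

## 4 Layer Convergence: Proof Idea

The objective itself cannot certify a width-free threshold. Take a diagonal gradient with one entry equal to $1$ and all others equal to $\epsilon/\sqrt r$. An error of Frobenius norm $2\epsilon$ can reverse all the small entries. Once $\epsilon\sqrt r$ is large, the resulting polar step increases $f$.

A useful Lyapunov function must therefore give little weight to small singular values. It must also accommodate the different speeds of the eigenspaces of $C$. Translate so that $X^\star=0$, write $G=\nabla f(X)=XC$, and define
$$\Phi(X)=\int_0^\infty\Psi\big(G^{(u)}\big)\,du,\qquad G^{(u)}=Ge^{-uC/2}.\tag{2}$$
The matrix $G^{(u)}$ is the gradient after time $u/2$ of gradient flow from $X$. It decays exponentially because $G$ vanishes on $\ker C$.

**Lemma 4.1 (Width-free alignment).** *For all $C\succeq0$ and all $X,M\in\mathbb R^{p\times q}$,*
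$$\langle\nabla\Phi(X),\operatorname{Polar}(M)\rangle\ge\tfrac12\|G\|^2-2\|G\|\,\|M-G\|.$$

*Proof.* Assume $G\ne0$, since otherwise both sides vanish. Because $\nabla\Psi(Y)=Y|Y|$, differentiating (2) gives
$$\nabla\Phi(X)=GR,\qquad R=\int_0^\infty e^{-uC/2}\,|G^{(u)}|\,e^{-uC/2}C\,du.$$

*Step 1: the exact direction.* Put $S_u=(Ge^{-uC}G^\top)^{1/2}$. All these matrices have the same range as $G$, and we work on that range. There $S_u$ is positive definite and smooth in $u$, and it tends to zero. The square root is operator monotone, so $D_u=-\frac{d}{du}S_u\succeq0$. Differentiating $S_u^2$ gives
$$GCe^{-uC}G^\top=S_uD_u+D_uS_u.$$
Since $G^{(u)}|G^{(u)}|=S_uG^{(u)}$ and $\operatorname{Polar}(G)=S_0^{-1}G$,
$$\langle R,|G|\rangle=\langle\nabla\Phi(X),\operatorname{Polar}(G)\rangle=\int_0^\infty\operatorname{tr}\big(S_0^{-1}(S_u^2D_u+S_uD_uS_u)\big)\,du.$$
All factors are symmetric, so
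$$-\frac d{du}\operatorname{tr}(S_0^{-1}S_u^3)=2\operatorname{tr}(S_0^{-1}S_u^2D_u)+\operatorname{tr}(S_0^{-1}S_uD_uS_u).$$
The last trace is nonnegative. The integrand is therefore at least $-\frac12\frac d{du}\operatorname{tr}(S_0^{-1}S_u^3)$, and
$$\langle R,|G|\rangle\ge\tfrac12\operatorname{tr}S_0^2=\tfrac12\|G\|^2.\tag{3}$$

*Step 2: the size of $R$.* For any $Z\in\mathbb R^{q\times q}$,
$$\langle R,Z\rangle=\int_0^\infty\big\langle|G^{(u)}|C^{1/2},\ e^{-uC/2}Ze^{-uC/2}C^{1/2}\big\rangle\,du.$$
The squared norm of the first factor integrates to $\int_0^\infty\operatorname{tr}(GCe^{-uC}G^\top)\,du=\|G\|^2$. In an eigenbasis of $C$, with eigenvalues $c_i$, the squared norm of the second factor integrates to
$$\sum_{i,j:\ c_j>0}\frac{c_j}{c_i+c_j}Z_{ij}^2.$$
This is at most $\|Z\|^2$, and at most $\frac12\|Z\|^2$ when $Z$ is symmetric. Cauchy–Schwarz gives
$$|\langle R,Z\rangle|\le\|G\|\|Z\|,\qquad |\langle R,Z\rangle|\le\tfrac1{\sqrt2}\|G\|\|Z\|\ \text{ if }Z=Z^\top.\tag{4}$$

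*Step 3: perturbation.* With $P=\operatorname{Polar}(M)$, we have $\langle\nabla\Phi(X),P\rangle=\langle R,G^\top P\rangle$ and
$$G^\top P=|G|+\big(|M|-|G|\big)-(M-G)^\top P.$$
Apply (3) to the first term. The second is symmetric and has norm at most $\sqrt2\|M-G\|$, by the Araki–Yamagami inequality (5). The third has norm at most $\|M-G\|$. By (4), each of these two terms costs at most $\|G\|\|M-G\|$. ∎

The momentum error now appears in the Frobenius norm. Averaging reduces its variance by the factor $\nu$ in every dimension.

## 5 Construction of the Divergence Example

On diagonal matrices, Muon moves each entry at unit speed. A large group of small entries can therefore change its contribution to the gradient much faster than a small group of large entries with the same Frobenius norm.

**Fast groups steer slow groups.** We arrange the groups in a tree whose children are faster than their parents. The Hessian couples each group of a parent to one child. When the children oscillate with amplitude $\pm1$, they determine the signs of the parent's gradient. A slight imbalance in the oscillation then moves the parent in either direction.

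**Each level multiplies the controlled mass.** At condition number $\kappa$, a level can steer another whose squared norm is almost $\tau^2$ times its own, where $\tau=(\kappa-1)/(2\sqrt\kappa)$. Noise is needed only at the leaves and at one entry that serves as a clock. The squared gradient norm is almost $(1+\tau^2)(1+\tau^2+\tau^4+\cdots)$ times the squared norm of the leaves. This factor equals $1/\gamma(\kappa)$ for $\tau<1$ and is unbounded otherwise.

**The noise comes from a fixed finite sum.** Most components push a leaf toward its target, while a few pull it strongly the other way. This is the imbalance used by Anonymous (2027). Shifted sawtooth potentials turn these pushes and pulls into gradients of functions that sum to zero.

## 6 Conclusion and Limitations

On least-squares layers under i.i.d. sampling and strong growth, the relative noise level alone determines the momentum that Muon needs, up to a universal constant. This fails for general strongly convex objectives, and it fails for Signum.

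Our analysis concerns the exact polar map. The bounds in Corollary 3.4 differ by factors of 192 and 12, and we do not claim that the permutation threshold is sharp. The divergent examples use nonconvex components with large smoothness constants relative to $f$, and they start from special diagonal points. We leave open general two-sided Kronecker Hessians, and the effect of requiring convex components.

## A Related Work

**Fixed momentum.** The closest works are Anonymous (2027) and Huang et al. (2026). Each pairs convergence above a width-dependent threshold with failure at smaller momentum, as Zhang et al. (2022) did for the second-moment parameter of Adam. We use their setting and their type of tracking estimate, which for i.i.d. sampling goes back to Cutkosky and Mehta (2020). Our bound for permutations follows Huang et al. (2026).

**Dimension dependence.** Hübler et al. (2026) and Zhang and Lin (2026) prove dimension-dependent oracle lower bounds for nuclear-norm stationarity on nonconvex classes. These concern sample complexity, whereas we study stability at fixed momentum. Peng et al. (2026) avoid dimension factors for finitely many Newton–Schulz steps, with a large constant attached to that iteration. Li et al. (2026) obtain dimension-free margin rates for separable classification. Paquette et al. (2026) analyze Muon in high-dimensional random-data models.

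**Nonconvergence.** Signum was introduced by Bernstein et al. (2018), and Karimireddy et al. (2019) gave counterexamples for sign descent. Do et al. (2026) show that skewed additive noise biases Muon. Parshakova et al. (2026) give nonsmooth counterexamples.

**Tools.** Building a Lyapunov function by integrating along a flow is classical (Massera, 1949). In (2) we integrate along Euclidean gradient flow to control a different dynamics. The divergent example borrows dithering from control theory (Zames and Shneydor, 1976). Its sawtooth potentials are in the spirit of Alberti (1991).

## B Auxiliary Results

The function $\Psi$ is continuously differentiable, with $\nabla\Psi(Y)=Y|Y|$ (Lewis, 1995). Araki and Yamagami (1981) proved that
$$\big\||Y|-|Z|\big\|\le\sqrt2\,\|Y-Z\|.\tag{5}$$
The rectangular case follows by padding with zeros.

**Lemma B.1.** *For all $Y,D$,*
$$\Psi(Y+D)\le\Psi(Y)+\langle Y|Y|,D\rangle+\|D\|^2\big(\tfrac54\|Y\|_{\rm op}+\tfrac13\|D\|_{\rm op}\big).$$

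*Proof.* We have $\nabla\Psi(Y+sD)-\nabla\Psi(Y)=sD|Y+sD|+Y(|Y+sD|-|Y|)$. By (5), its norm is at most $s\|D\|\big((1+\sqrt2)\|Y\|_{\rm op}+s\|D\|_{\rm op}\big)$. Pair with $D$ and integrate over $s\in[0,1]$. ∎

For a sequence of random matrices, write $\|Z\|_T^2=\sum_{t<T}\eta_t\mathbb E\|Z_t\|^2$. Under permutations we fix the path and omit the expectation. Put $U_T=(\sum_{t<T}\eta_t^3)^{1/2}$.

**Lemma B.2 (Tracking).** *Under Assumptions 2.1 and 2.2, for any deterministic $M_{-1}$, we can write $M_t-G_t=\mathcal L_t+\mathcal C_t$ with*
$$\|\mathcal L\|_T\le\|M_{-1}-G_0\|\sqrt{\frac{\eta_0}{1-\beta}}+\frac{\beta LU_T}{1-\beta},\qquad\|\mathcal C\|_T^2\le\nu\big(\rho\|G\|_T^2+\sigma^2\Gamma_T\big).$$
*Under permutations, this also holds for a run that starts within an epoch.*

*Proof.* For i.i.d. sampling, put $\xi_s=\nabla f_{i_s}(X_s)-G_s$ and $\mathcal C_t=(1-\beta)\sum_{s\le t}\beta^{t-s}\xi_s$. The $\xi_s$ are martingale differences, so
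$$\mathbb E\|\mathcal C_t\|^2=(1-\beta)^2\sum_{s\le t}\beta^{2(t-s)}\mathbb E\|\xi_s\|^2.$$
Summing with $\eta_t\le\eta_s$ gives the bound on $\mathcal C$. Unrolling the recursion gives $\mathcal L_t=\beta^{t+1}(M_{-1}-G_0)+\sum_{s<t}\beta^{t-s}(G_s-G_{s+1})$. Hence
$$\|\mathcal L_t\|\le\beta^{t+1}\|M_{-1}-G_0\|+L\sum_{s<t}\beta^{t-s}\eta_s.\tag{6}$$

For permutations, fix $t$, put $Z_i=\nabla f_i(X_t)-G_t$, and let $\mathcal C_t=(1-\beta)\sum_{s\le t}\beta^{t-s}Z_{i_s}$. In a window of consecutive steps, all index counts lie within one of a common integer. Since $\sum_iZ_i=0$, every window sum has norm at most
$$\sum_i\|Z_i\|\le n(\rho\|G_t\|^2+\sigma^2)^{1/2}.$$
The sum $\sum_{s\le t}\beta^{t-s}Z_{i_s}$ is a convex combination of window sums, which gives the bound on $\mathcal C$. The remainder is
$$\mathcal L_t=\beta^{t+1}(M_{-1}-G_t)+(1-\beta)\sum_{s\le t}\beta^{t-s}\big(\nabla f_{i_s}(X_s)-\nabla f_{i_s}(X_t)\big).$$
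By smoothness, step $u<t$ contributes at most $L\eta_u$ with total weight $\beta^{t+1}+(1-\beta)\sum_{s\le u}\beta^{t-s}=\beta^{t-u}$. So (6) holds again.

In both cases, multiply (6) by $\sqrt{\eta_t}$, use $\eta_t\le\eta_s$, and apply Young's convolution inequality. ∎

**Lemma B.3.** *Under Assumption 2.1 and the square-root schedule, $\sum_t\eta_t\|G_t\|^2<\infty$ implies $G_t\to0$.*

*Proof.* The increments of $\|G_t\|^3$ are at most $3L\eta_t(\|G_t\|+L\eta_t)^2$ in absolute value, and this is summable. Thus $\|G_t\|$ converges. The limit is zero because $\sum_t\eta_t=\infty$. ∎

## C Layer Convergence: Proof

*Proof of Theorem 3.1.* Let $P_t=\operatorname{Polar}(M_t)$. Apply Lemma B.1 under the integral in (2), with $D=-\eta_tP_tCe^{-uC/2}$. Assumption 2.1 gives $\|P_tC\|_{\rm nuc}\le L$. Therefore $\|D\|_{\rm op}\le L\eta_t$ and
$$\int_0^\infty\|D\|^2du=\eta_t^2\langle P_tC,P_t\rangle\le L\eta_t^2.$$
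Together with Lemma 4.1, this yields
$$\Phi(X_{t+1})\le\Phi(X_t)-\tfrac12\eta_t\|G_t\|^2+2\eta_t\|G_t\|\|M_t-G_t\|+\tfrac54L\eta_t^2\|G_t\|+\tfrac13L^2\eta_t^3.$$
Also $\Phi\ge0$, and $\Phi(X_0)\le\frac13\|G_0\|\int_0^\infty\|G_0e^{-uC/2}\|^2du=\frac23\|G_0\|\Delta$.

Put $N=\|G\|_T$. Summing, taking expectations and using Cauchy–Schwarz gives
$$N^2\le2\Phi(X_0)+\tfrac23L^2U_T^2+N\big(4\|M-G\|_T+\tfrac52LU_T\big).$$
By Lemma B.2, it follows that $(1-4\sqrt{\nu\rho})N^2\le a+bN$, where
$$a=2\|G_0\|\Delta+L^2U_T^2,\qquad b=4\sigma\sqrt{\nu\Gamma_T}+4\|M_{-1}-G_0\|\sqrt{\frac{\eta_0}{1-\beta}}+\frac{4LU_T}{1-\beta}.$$
Hence $N\le(b+\sqrt a)/(1-4\sqrt{\nu\rho})$, which implies (1). The argument allows any initial buffer.

Now let $\sigma=0$ and use the square-root schedule. Then $U_T$ is bounded, and so are $\|G\|_T$ and $\|M-G\|_T$. Lemma B.3 gives $G_t\to0$ almost surely.

For the rate, these two bounds and $\|G_t-G_{t-1}\|\le L\eta_{t-1}$ provide a deterministic $t_0\in[T/4,T/2]$ with
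$$\mathbb E\|G_{t_0}\|^2+\mathbb E\|M_{t_0-1}-G_{t_0}\|^2=O(T^{-1/2}).$$
Apply (1) on $[t_0,T)$, conditionally on the past. On this range the stepsizes sum to $\Theta(T^{1/2})$ and their cubes to $O(T^{-1/2})$. Moreover $f(X_{t_0})-f^\star=O(\|G_{t_0}\|^2)$. The conditional expectation of the weighted mean of $\|G_t\|$ is therefore at most
$$O(T^{-1/4})\Big(\|G_{t_0}\|^{3/2}+T^{-1/4}\|M_{t_0-1}-G_{t_0}\|+T^{-1/4}\Big).$$
By Jensen's inequality, this has expectation $O(T^{-1/2})$. ∎

## D Strongly Convex Convergence: Proof

**Lemma D.1.** *For all $X,M$, we have $\langle X|X|,\operatorname{Polar}(M)\rangle\ge\|X\|^2-2\|X-M\|^2$.*

*Proof.* Let $P=\operatorname{Polar}(M)$, and let $X=U\Sigma V^\top=\sum_is_iu_iv_i^\top$ be a compact SVD. The matrix $Z=\frac12(P^\top U+V)$ has operator norm at most one. Its columns satisfy $\|z_i\|^2\le\frac12(1+u_i^\top Pv_i)$. Since $|M|\succeq0$, polarization gives $(P^\top u_i)^\top|M|v_i\le z_i^\top|M|z_i$. Hence
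$$\langle X,M\rangle\le\langle Z\Sigma Z^\top,|M|\rangle\le\|Z\Sigma\|\,\|M\|.$$
It follows that
$$4\langle X,M\rangle-2\|M\|^2\le2\|Z\Sigma\|^2\le\|X\|^2+\langle X|X|,P\rangle.$$
Rearranging proves the claim. ∎

*Proof of Theorem 3.2.* Place the minimizer at zero. Put
$$\lambda=\frac2{\mu(1+\kappa)(1+\nu\rho)},\qquad Y_t=X_t-\lambda G_t.$$
By Nesterov (2004, Theorem 2.1.12), $\mu(1+\kappa)\langle X_t,G_t\rangle\ge\kappa\mu^2\|X_t\|^2+\|G_t\|^2$. Expanding $\|Y_t\|^2$ then gives
$$\|X_t\|^2-2\|Y_t\|^2-2\lambda^2\nu\rho\|G_t\|^2\ge a\|X_t\|^2,\qquad a=\frac{\gamma(\kappa)-\nu\rho}{1+\nu\rho}>0.\tag{7}$$

Let $N=\|X\|_T$. The constants below do not depend on $T$. In the notation of Lemma B.2, $\mathbb E\langle Y_s,\xi_s\rangle=0$ and $\|Y_t-Y_s\|=O((t-s)\eta_s)$ for $s\le t$. Thus
$$\Big|\sum_{t<T}\eta_t\mathbb E\langle Y_t,\mathcal C_t\rangle\Big|=O\Big(\sum_{s<T}\eta_s^2\,\mathbb E\|\xi_s\|\Big)=O(N).$$
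Since $X_t-\lambda M_t=Y_t-\lambda\mathcal C_t-\lambda\mathcal L_t$ and $\|\mathcal L\|_T=O(1)$,
$$\|X-\lambda M\|_T^2\le\|Y\|_T^2+\lambda^2\nu\rho\|G\|_T^2+O(N+1).$$
Apply Lemma B.1 to $\Psi(X_{t+1})$ and Lemma D.1 to the pair $(X_t,\lambda M_t)$. Telescoping gives
$$N^2-2\|X-\lambda M\|_T^2\le O(N+1).$$
With (7), we obtain $aN^2\le O(N+1)$, so $N$ is bounded. Lemma B.3 and strong convexity finish the proof. ∎

## E Divergence: Proof

### E.1 Choice of constants

The constants are chosen in the order listed. For rational $\delta\in(0,1)$, an integer $W\ge1$ and $\zeta\in(0,1)$, call $\delta W+\bar\beta^W/\zeta$ the *defect* of $(\delta,W,\zeta)$.

**Noise at the leaves.** Choose $(\delta_1,W_1,\zeta_1)$ with defect $\frac12-\alpha$ for some $\alpha>0$, such that
$$v=\frac{1-\delta_1}{\delta_1(1-\zeta_1)^2}\quad\text{satisfies}\quad v\,\gamma(\kappa)<\rho.$$
Under the first hypothesis of Theorem 3.3, put $\bar\nu=(1-\bar\beta)/(1+\bar\beta)$ and take $W_1=\lceil2/\bar\nu\rceil\le3/\bar\nu$, $\delta_1=1/(3W_1)$ and $\zeta_1=1/8$. Since $\bar\beta\le e^{-2\bar\nu}$, the defect is at most $\frac13+8e^{-4}<\frac12$. Also $v\le3W_1\cdot\frac{64}{49}<12/\bar\nu$. Under the second hypothesis, take $W_1=1$ and let $\delta_1\uparrow\frac12$ and $\zeta_1\downarrow0$, so that $v\to1$.

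**Amplification.** Put $\tau=(\kappa-1)/(2\sqrt\kappa)$, so that $\gamma(\kappa)=(1-\tau^2)/(1+\tau^2)$. If $\kappa>1$, choose a rational $Q\in(0,\tau^2)$ and an integer $K\ge1$ such that
$$\Lambda=(1+\tau^2)\sum_{k=0}^{K-1}Q^k>\frac v\rho.$$
This is possible because the supremum of $\Lambda$ is $1/\gamma(\kappa)$ for $\tau<1$ and is infinite otherwise. Put $B=\tau/\sqrt Q>1$. If $\kappa=1$, take $K=0$ and $Q=\Lambda=1$; statements about internal nodes below are then vacuous.

Choose $\epsilon_0\in(0,1)$ with $(1+2\epsilon_0)^2v<\rho(1-\epsilon_0)\Lambda$. Fix a large even $m\ge8$ and a small $b\in(0,\frac16]$ as required by Lemma E.1. These requirements involve only $\tau$, $Q$ and $\epsilon_0$.

**Scales.** Starting from $R_K=0$, define downward in $k$
$$\frac1{\theta_k}=\big\lceil\max\{3m,1/\alpha\}(R_k+4)\big\rceil,\qquad\omega_k=\Big\lceil\frac3{b\theta_k}\Big\rceil,\qquad R_{k-1}=4\pi m\omega_k+\frac8b\Big(\frac2{\theta_k}+2+R_k\Big).\tag{8}$$

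**Clock and sizes.** Choose $(\delta_0,W_0,\zeta_0)$ with $\zeta_0=\frac12$ and defect below $1/(8m)$. Choose an integer $\Omega$ such that $\Omega Q^k/m^{K+1}$ is an integer for all $0\le k\le K$, and
$$(1+2\epsilon_0)^2v\,\Omega+16/\delta_0<\rho(1-\epsilon_0)\Lambda\Omega.\tag{9}$$
Finally, choose $n$ with $n\delta_0$ and $n\delta_1$ integers. Take it so large that, after multiplication by the respective factors $1+3/(n\delta_i)$, the leaf defect is at most $(1-\alpha)/2$ and the clock defect is at most $1/(8m)$.

### E.2 The quadratic and an expanding tube

Take a complete $m$-ary tree of height $K$, with leaves at height zero. An internal node $u$ has children $u1,\dots,um$ and owns $m$ *groups* $(u,1),\dots,(u,m)$. A leaf $u$ owns one group, also denoted by $u$.

Each group at height $k$ is a set of $N_k$ diagonal positions, and these sets are disjoint. The integer $N_k$ is chosen so that the numbers $N_k\theta_k^2$, summed over all groups at height $k$, total $\Omega Q^k$. One further diagonal position is the *clock*. Let $r$ be the total number of positions.

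Let $\mathcal S$ be the space of diagonal matrices that are constant on each group. For $X\in\mathcal S$, let $c$ be the clock entry and $z_g$ the entry on group $g$. Put $x_g=z_g/\theta_k$, where $k$ is the height of $g$. Let $\bar x_u$ be the mean of $x_g$ over the groups owned by $u$. For internal $u$, define vectors $o_u,d_u\in\mathbb R^m$ by
$$o_{u,i}=\bar x_{ui}-\frac1m\sum_j\bar x_{uj},\qquad d_{u,i}=x_{(u,i)}-\bar x_u.$$
These vectors are the coordinates of mutually orthogonal parts of $X$. If $u$ has height $k$, its pair contributes $w_u(\|o_u\|^2+Q\|d_u\|^2)$ to $\|X\|^2$, where $w_u=\Omega Q^{k-1}/m^{K-k+1}$.

Let $H$ act on each pair $(o_u,\sqrt Q\,d_u)$ by
$$\begin{pmatrix}1&\tau\\\tau&1+2\tau^2\end{pmatrix},$$
and as the identity on the orthogonal complement of these parts in $\mathbb R^{r\times r}$. The eigenvalues of this block are $1+\tau^2\pm\tau\sqrt{1+\tau^2}$. They enclose $1$, and their ratio is $\kappa$. Thus $f(X)=\frac12\langle X,HX\rangle$ has condition number at most $\kappa$, and $H$ preserves $\mathcal S$.

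Fix a smooth odd function $\varsigma$ with $0\le\varsigma'\le2$ and $\varsigma=1$ on $[1,\infty)$. For $c>0$, put $\phi=\log c$. Define *targets* $y_u$ and *errors* $E_g$ from the root downward, starting from $y_{\rm root}=1$:
$$E_g=\frac{x_g}c-y_u\quad(g\text{ owned by }u),\qquad y_{ui}=\varsigma\Big(m\sin\big(2\pi(\omega_k\phi+i/m)\big)+2\varsigma\big(E_{(u,i)}/b\big)\Big).\tag{10}$$
Here $k$ is the height of $u$. Let $\mathcal T_j$ be the set of $X\in\mathcal S$ with $c>0$ and $|E_g|\le jb$ for all $g$. Since the $\omega_k$ are integers, targets and errors are invariant under $X\mapsto eX$.

Write the entry of $HX$ on a group $g$ of height $k$ as $\theta_kcF_g$. The clock entry of $HX$ is $c$.

**Lemma E.1.** *If $m$ is large and $b$ is small, then on $\mathcal T_6$:*

1. *$y_{ui}=\pm1$ implies $\pm F_{(u,i)}\ge(B-1)/2$;*
2. *$|F_u|\le1+\epsilon_0$ for every leaf $u$;*
3. *$\|HX\|^2\ge(1-\epsilon_0)\Lambda\Omega c^2$.*

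*Proof.* The angles at which $|m\sin(\cdot)|<3$ form two antipodal arcs, each shorter than $2\pi/m$. Apart from at most one antipodal pair of children, $y_{ui}$ therefore equals the sign of the sine in (10). Hence $|\sum_iy_{ui}|\le2$ and $\sum_iy_{ui}^2\ge m-2$.

On $\mathcal T_6$, this gives $o_{u,i}/c=y_{ui}+O(b+1/m)$, and we also have $|d_{u,i}|\le12bc$. If $u$ is the $l$th child of $u'$, the definition of $H$ gives
$$cF_{(u,i)}=x_{(u,i)}+Bo_{u,i}+2\tau^2d_{u,i}+\tau\sqrt Q\,d_{u',l}$$
for internal $u$, and $cF_u=x_u+\tau\sqrt Q\,d_{u',l}$ for a leaf. The parent term is absent at the root. Thus $F_{(u,i)}=y_u+By_{ui}+O(b+1/m)$ and $F_u=y_u+O(b)$, with constants depending only on $\tau$ and $Q$. Since $|y_u|\le1$, the first two claims follow.

The pair of an internal node $u$ contributes at least $w_um(1+\tau^2)c^2(1-O(b+1/m))$ to $\|HX\|^2$. At height $k$, the numbers $w_um$ sum to $\Omega Q^{k-1}$. This proves the third claim for $K\ge1$. For $K=0$, use $\|X\|^2\ge\Omega(1-6b)^2c^2$. ∎

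### E.3 The components

For $i\in\{0,1\}$, let $\psi_i$ be the 1-periodic indicator of $[0,\delta_i)$, convolved with a smooth probability density supported in $[0,1/n]$. Then $0\le\psi_i\le1$ and $\sum_{j=1}^n\psi_i(s-j/n)=n\delta_i$. Let $S_i$ be the periodic primitive of $1-\psi_i/\delta_i$ with mean zero. For every $s$,
$$\sum_jS_i(s-j/n)=0,\qquad\frac1n\sum_jS_i'(s-j/n)^2\le\frac{1-\delta_i}{\delta_i}.\tag{11}$$
As $s$ ranges over an interval of length $1/n$, at most $n\delta_i+3$ indices $j$ ever have $\psi_i(s-j/n)\ne0$.

We use two cutoffs with values in $[0,1]$.

- Let $\Theta=\prod_g\chi(E_g/b)$, where $\chi$ is smooth, equals one on $[-5,5]$ and vanishes outside $(-6,6)$. Set $\Theta=0$ for $c\le0$.
- Let $\Xi(\phi)$ be smooth and 1-periodic. It vanishes near the integers and equals one at distance at least $b\theta_0/6$ from them.

Let $1/\ell_0$ be a large integer. Put $\ell=\ell_0e^{\lfloor\phi\rfloor}$ and $A=(1+2\epsilon_0)/(1-\zeta_1)$. On $\mathcal S$, define
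$$h_j=\Theta\cdot\Big[-4\ell_0c^2S_0\Big(\frac\phi{\ell_0}-\frac jn\Big)+\Xi(\phi)\sum_{u\text{ leaf}}N_0\theta_0cA\,\varsigma(E_u/b)\,\ell\,S_1\Big(\frac{z_u}\ell-\frac jn\Big)\Big].$$
Extend $h_j$ to all matrices through the orthogonal projection onto $\mathcal S$, and set $f_j=f+h_j$.

**Lemma E.2.** *For small $\ell_0$, the $f_j$ average to $f$ and satisfy Assumptions 2.1 and 2.2 with the given $\rho$ and $\sigma=0$.*

*Proof.* By (11), $\sum_jh_j=0$. The cutoff $\Xi$ removes the jumps of $\ell$, and $|x_g|\le2c$ wherever $\Theta\neq0$. So $h_j$ is smooth on $\mathcal S\setminus\{0\}$. It satisfies $h_j(eX)=e^2h_j(X)$. Its Hessian is therefore bounded, and its gradient is globally Lipschitz.

The terms of $\nabla h_j$ in which the derivative falls on $S_0$ or $S_1$ have entries
$$-4c\,\Theta S_0'\Big(\frac\phi{\ell_0}-\frac jn\Big)\ \text{ on the clock},\qquad\theta_0c\,\Theta\,\Xi A\,\varsigma(E_u/b)\,S_1'\Big(\frac{z_u}\ell-\frac jn\Big)\ \text{ on leaf }u.\tag{12}$$
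The remaining terms have norm $O(\ell_0c)$, with a constant independent of $\ell_0$. By (11),
$$\frac1n\sum_j\|\nabla h_j\|^2\le c^2\big(16/\delta_0+(1+2\epsilon_0)^2v\,\Omega+O(\ell_0)\big).$$
If the projection of $X$ lies in $\mathcal T_6$, then (9) and Lemma E.1 bound this by $\rho\|HX\|^2$ for small $\ell_0$. Elsewhere all $\nabla h_j$ vanish. ∎

We also take $\ell_0$ so small that each entry of the $O(\ell_0c)$ remainder, divided by $\theta_kc$ on a group and by $c$ on the clock, is below $\epsilon_0/4$ in absolute value. If $K\ge1$, we require it to be below $(B-1)/8$ as well. The finite sum is now fixed.

### E.4 Escape along the tube

A run started in $\mathcal S$ stays there, and each diagonal entry moves by $-\eta_t$ times the sign of its momentum entry. For $\iota,s_0>0$, call the stepsizes and indices *$(\iota,s_0)$-regular* if $\eta_0\le\iota s_0$ and
$$\Big|\sum_{s<t}\eta_s\big(\mathbf 1\{i_s=j\}-1/n\big)\Big|\le\iota(s_0+\Gamma_t)\qquad\text{for all }t,j.\tag{13}$$

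**Lemma E.3.** *There is $\iota>0$ with the following property. Consider an $(\iota,s_0)$-regular run started in $\mathcal S$, with $\beta\le\bar\beta$ and $\Gamma_T\to\infty$. Suppose that $X_{t_0}\in\mathcal T_3$ and $c_{t_0}\ge(s_0+\Gamma_{t_0})/2$. Let $t_1$ be the first time with $\Gamma_{t_1}-\Gamma_{t_0}\ge4c_{t_0}$. Then*
$$X_{t_1}\in\mathcal T_3,\qquad c_{t_1}-c_{t_0}\ge\tfrac12(\Gamma_{t_1}-\Gamma_{t_0}),\qquad c_t\ge\tfrac12c_{t_0}\quad(t_0\le t\le t_1).$$

*Proof.* Suppose that there are counterexamples with $\iota\to0$. Interpolate each linearly in the time variable $\Gamma_t-\Gamma_{t_0}$, and divide both space and time by $e^{\lfloor\log c_{t_0}\rfloor}$. This rescaling preserves the dynamics and the tubes.

The rescaled stepsizes tend to zero, and so do the rescaled sums (13) up to time $t_1$. The entries are 1-Lipschitz and start in a compact set. A subsequence therefore converges uniformly to a path on $[0,4c(0)]$ that starts in $\mathcal T_3$. It suffices to show that this path has $\dot c\ge3/4$ and ends in $\mathcal T_2$, since the three conclusions then hold for small $\iota$.

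*Step 1: velocities.* We claim that, at almost every time at which the limit path is in the interior of $\mathcal T_5$:

- (a) $\dot c\ge1-1/(4m)$;
- (b) $y_{ui}=\pm1$ implies $\dot z_{(u,i)}=\mp1$;
- (c) for a leaf $u$, if $\pm E_u>b$ and $\operatorname{dist}(\phi,\mathbb Z)>b\theta_0/6$, then $\mp\dot z_u\ge\alpha$.

By smoothness, $M_t$ differs from $(1-\beta)\sum_{s\le t}\beta^{t-s}\nabla f_{i_s}(X_t)$ by $O(\eta_0)$, which vanishes after rescaling. The missing weight $\beta^{t+1}$ is below any given tolerance except at a bounded number of steps, and those steps have vanishing total length. Lemma E.1(1) now gives (b), because (12) has no entries on internal groups.

For (a) and (c), consider a sufficiently short time interval around the time in question. Let $(\delta,W,\zeta)$ and $\psi$ belong to the clock or to the leaves, as appropriate. On this interval, the indices with a nonzero value of $\psi$ in (12) lie in a fixed set $J$ with $|J|\le n\delta+3$. Call step $t$ *good* if
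$$(1-\beta)\sum_{s\le t}\beta^{t-s}\mathbf 1\{i_s\in J\}\le\delta\zeta.$$
At a good step, the momentum average of the sawtooth derivative is at least $1-\zeta-\beta^{t+1}$. Up to the errors already controlled, the normalized clock momentum is then at most $1-4\cdot\frac12=-1$. For a leaf as in (c), the normalized momentum multiplied by the sign of $E_u$ is at least
$$A(1-\zeta_1)-(1+\epsilon_0)=\epsilon_0.$$
So good steps move in the required direction.

The indicator that step $t$ is not good is at most
$$\sum_{k<W}\mathbf 1\{i_{t-k}\in J\}+\frac{1-\beta}{\delta\zeta}\sum_{k\ge W}\beta^k\,\mathbf 1\{i_{t-k}\in J\},$$
where terms with $k>t$ are omitted. For any interval $I$ of steps, monotonicity of the stepsizes gives
$$\sum_{t\in I}\eta_t\mathbf 1\{i_{t-k}\in J\}\le\sum_{t\in I}\eta_t\mathbf 1\{i_t\in J\}+k\eta_0.$$
By (13), the limiting fraction of time in steps that are not good is at most $(1+3/(n\delta))(\delta W+\bar\beta^W/\zeta)$. The choice of $n$ gives (a) and (c).

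*Step 2: tracking.* While the path remains in the interior of $\mathcal T_5$, use $\phi$ as time. By (a), $|dz_g/dc|\le2$. For a group $g$ owned by a node $u$ of height $k$,
$$\frac{dE_g}{d\phi}=\frac1{\theta_k}\frac{dz_g}{dc}-\frac{x_g}c-\frac{dy_u}{d\phi}.$$
Induction from the root, using (8), (10) and $|x_g/c|\le2$, gives $|dy_u/d\phi|\le R_k$. The last two terms thus total at most $R_k+2$ in absolute value.

Consider a $\phi$-interval of length $D$ on which $E_g>b$.

If $g=(u,i)$ is internal, then $y_{ui}=1$ whenever the term $m\sin(\cdot)$ in (10) is at least $-1$. This occupies a fraction at least $\frac12+\frac1{\pi m}$ of each period. By (a) and (b), the mean of $dz_g/dc$ over a period is at most
$$-\Big(\frac12+\frac1{\pi m}\Big)+\frac{\frac12-\frac1{\pi m}}{1-\frac1{4m}}\le-\frac1{3m}.$$
Allowing for one incomplete period, the integral of $dz_g/dc$ is at most $-D/(3m)+3/\omega_k$. By (8), the increment of $E_g$ is at most $b-2D$.

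If $g$ is a leaf, the phases excluded in (c) have measure at most $b\theta_0(D+1)/3$. The integral of $dz_g/dc$ is therefore at most $-\alpha D+b\theta_0(D+1)$. By (8), the increment of $E_g$ is at most $b(D+1)-2D\le b-D$.

The case $E_g<-b$ is symmetric. Hence $|E_g|$ increases by at most $b-D$ over any interval of length $D$ on which $|E_g|>b$. The path starts in $\mathcal T_3$, so it stays in $\mathcal T_4$ and never leaves the interior of $\mathcal T_5$.

Thus (a) holds throughout, and the final clock value is at least $4c(0)$. In particular, $\phi$ advances by more than one. An excursion with $|E_g|>b$ cannot last for the whole interval, since $4b-1<0$. Any excursion still in progress at the end therefore began at $|E_g|=b$, and it ends with $|E_g|\le2b$. The path ends in $\mathcal T_2$, as required. ∎

### E.5 Completing the proofs

*Proof of Theorem 3.3.* The first assertion follows from Section E.2 and Lemma E.2. For the second, take $\iota$ from Lemma E.3.

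Under permutations, the partial sums of $\mathbf 1\{i_s=j\}-1/n$ have absolute value at most one. Abel summation bounds the left side of (13) by $\eta_0$. Every path is therefore regular once $s_0\ge\eta_0/\iota$.

Under i.i.d. sampling, we have $\sum_t\eta_t^2/\Gamma_{t+1}^2\le\eta_0\sum_t\eta_t/\Gamma_{t+1}^2<\infty$. Kolmogorov's strong law shows that the sums in (13) are $o(\Gamma_t)$ almost surely. For large $s_0$, regularity therefore holds with probability at least $1-\varepsilon$. This event does not depend on $\beta$.

Let $X_0$ have clock entry $s_0$ and all errors zero; formula (10) determines it from the root downward. The conclusions of Lemma E.3 restore its hypotheses at time $t_1$, with $c_{t_1}\ge3c_{t_0}$. Iterating gives $c_t\to\infty$ for every $\beta\le\bar\beta$. Since $\|X_t\|\ge c_t$ and $H$ is positive definite, the three limits follow. ∎

*Proof of Corollary 3.5.* Take the finite sum of Theorem 3.3 with $\kappa=3+2\sqrt2$. For $Y\in\mathbb R^{r\times r}$ with rows $Y_1,\dots,Y_r$, define
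$$\tilde f_j(Y)=\sum_{a=1}^rf_j\big(\operatorname{Diag}(Y_a)\big).$$
The average is $\frac12\operatorname{tr}(YCY^\top)$, where $C$ represents the restriction of $H$ to diagonal matrices. This is a least-squares layer of condition number at most $\kappa$.

The gradients of the $f_j$ at diagonal matrices are diagonal. Summing over rows therefore shows that Assumption 2.2 holds with the same $\rho$ and $\sigma=0$. The component gradients remain Lipschitz. Initialize every row at the diagonal of $X_0$. Each row of the Signum iterate then follows the divergent trajectory above. The assertion about Muon follows from Theorem 3.1, because $\nu\le1$ under i.i.d. sampling. ∎
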